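# General split equality problems and Dykstra's algorithm with constraints in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the nearest solution of a consistent general split equality problem can be computed when the constraints are used one at a time, in any order in which each recurs infinitely often. We prove that Dykstra's algorithm converges to the nearest common point for all families of $m$ intersecting closed convex sets in $\mathbb R^d$, all starting points and all such orders if and only if $\min\{m,d\}\le 2$. With three sets it can converge to a wrong point in $\mathbb R^3$ and can fail to converge in $\mathbb R^4$. For finitely many sets in any finite dimension, every order works if each set either satisfies a local geometric condition or has a common point in its relative interior. The geometric condition holds for all sets given by finitely many real-analytic convex inequalities. In Hilbert space, for finitely many sets, we obtain strong convergence under an interior point condition and a closed range condition. For countably many constraints, a Haugazeau-type method with a prescribed memory rule converges strongly to the minimum norm solution for every consistent problem and every order if and only if the half-spaces of infinitely many steps are kept forever.

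**Keywords:** general split equality problem; Dykstra's algorithm; arbitrary order; strong convergence; minimum norm solution

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, and let $C_i\subseteq H_1$, $Q_i\subseteq H_2$ ($i\ge1$) be finitely or countably many closed convex sets. The general split equality problem (GSEP) of Chen, Wang and Zhang [1] asks for

$$x\in\bigcap_i C_i,\qquad y\in\bigcap_i Q_i,\qquad Ax=By. \tag{1.1}$$

With one pair of sets it is Moudafi's split equality problem [2]. Put $H=H_1\times H_2$, $G=[A\ \ {-B}]$, $S_0=\ker G$ and $S_i=C_i\times Q_i$. Let $\mathcal I$ be the set of indices, including $0$. We always assume that the solution set $\Omega=\bigcap_{i\in\mathcal I}S_i$ is nonempty. Since $H_2=\{0\}$ is allowed, we may regard $G$ and the closed convex sets $S_i$, $i\geq1$, as arbitrary.

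The viscosity algorithm of [1] is designed to converge strongly, in particular to the minimum norm solution. Its hypotheses require each constraint to be used in all but finitely many steps; see also [3] for infinite families. We want to use one constraint per step and to impose no schedule. By an *order* we mean a sequence $\{i(n)\}$ that takes each index infinitely often. In finite dimensions, successive projections onto finitely many sets converge to *some* common point for every order (see [4]). The difficulty is to obtain the *nearest* one. Prescribed nonsummable viscosity weights cannot do this, because they erase the effect of a constraint that is omitted for long enough.

The classical method for the nearest point is Dykstra's algorithm [5, 6]. It stores a correction $q_{n,i}$ for each set, with $q_{0,i}=0$. For $i=i(n)$ it computes

$$w_{n+1}=P_{S_i}(w_n+q_{n,i}),\qquad q_{n+1,i}=q_{n,i}+w_n-w_{n+1}, \tag{1.2}$$

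and it leaves the other corrections unchanged. This is block coordinate minimization in a dual problem [7]. Boyle and Dykstra [6] proved strong convergence for the cyclic order. Hundal and Deutsch [8] treated infinite families and non-cyclic orders under restrictions on the order or on the sets, and Pang [9] allows flexible orders within cycles.

For subspaces, (1.2) reduces to successive projections. In infinite dimensions norm convergence can then fail [10, 11], but the iterates still converge weakly to the correct point [12]. These examples leave open whether (1.2) is correct for every order when there are finitely many convex sets in $\mathbb R^d$. To our knowledge this question has not been answered.

A second approach is Haugazeau's outer approximation method [13], whose control conditions were studied by Combettes [14]. Its shrinking variant [15] keeps all previous cuts and can be used with arbitrary orders; see, for example, [16].

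In this paper we settle the question for both approaches. Theorem 3.2 gives three sets in $\mathbb R^3$ for which (1.2) converges to a wrong point. One is a line, and another is a redundant constraint. Theorem 3.3 proves convergence for every order for large classes of finite families, including all finite families in the plane. Together they show that $\min\{m,d\}\le2$ is the exact range in which no further hypothesis is needed (Corollary 3.4). Theorem 3.5 characterizes the prescribed memory rules with which outer approximation solves (1.1) for every order. The required memory may grow arbitrarily slowly.

## 2 Preliminaries

For a nonempty closed convex set $S\subseteq H$ and $x\in S$, the normal cone is

$$N_S(x)=\{q:\langle q,z-x\rangle\le0\ \text{ for all }z\in S\}.$$

Thus $x=P_Sp$ if and only if $p-x\in N_S(x)$. For $J\subseteq\mathcal I$ we write $S_J=\bigcap_{i\in J}S_i$, with $S_\emptyset=H$.

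**Lemma 2.1** ([6]) *For finitely many closed convex sets with a common point and the cyclic order, the sequence (1.2) converges strongly to the common point nearest to $w_0$.*

**Lemma 2.2** (a) *If $S\subseteq S'$ are closed and convex and $P_{S'}p\in S$, then $P_Sp=P_{S'}p$.*

(b) *Let $\kappa=\frac12\|v-v'\|^2$ and $D=\frac12\|p-v'\|^2-\frac12\|p-v\|^2$. The projection of $p$ onto $[v,v']$ is $v$ if and only if $D\ge\kappa$, and is $v'$ if and only if $D\le-\kappa$.*

*Proof* Part (a) is immediate. For (b), use $D=\kappa-\langle p-v,v'-v\rangle$ and symmetry. □

We say that $S$ has *property* (N) if, whenever $x_k,z\in S$, $x_k\to x$ and $q_k\in N_S(x_k)$, we have

$$\langle q_k,z-x\rangle\le0\quad\text{for all large }k.$$

The vectors $q_k$ may be unbounded. Property (N) follows from the local nonconicality of Akemann, Shell and Weaver [17], which requires $x_k+\frac12(z-x)\in S$ for large $k$. We include a proof for the examples that we need.

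**Lemma 2.3** *The following closed convex subsets of $\mathbb R^d$ have property* (N):

(a) *strictly convex sets;*

(b) *sets defined by finitely many inequalities $f\le0$, where each $f$ is convex and real-analytic on $\mathbb R^d$;*

(c) *all closed convex sets, if $d\le2$;*

(d) *products of two sets with property* (N).

*Proof* We may assume that $h=\frac12(z-x)\ne0$. In (a), $x+h$ is an interior point, so $x_k+h\in S$ eventually.

For (b), take one of the functions $f$. If $f(x+h)<0$, then $f(x_k+h)<0$ eventually. Otherwise $f$ vanishes on $[x,z]$ by convexity, and on the whole line through $x$ and $z$ by analyticity. A finite convex function that is constant on a line is constant on each parallel line, so $f(x_k+h)=f(x_k)\le0$.

For (c), the case $d=1$ follows from (b). For $d=2$, a similarity reduces the problem to $x=0$, $z=(0,1)$. If (N) fails, we may assume that the $q_k$ are unit vectors with $q_{k,2}>0$ and that $q_k\to q\in N_S(0)$. Then $q_2=0$, and after a reflection $q=(1,0)$. Hence $x_{k,1}\le0$, and for large $k$

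$$0\ge\langle q_k,z-x_k\rangle=-q_{k,1}x_{k,1}+q_{k,2}(1-x_{k,2})>0,$$

a contradiction. Part (d) holds because the normal cone of a product is the product of the normal cones. □

**Lemma 2.4** *Let $\mathcal I$ be finite, and suppose that a closed ball of radius $r>0$ centered at $\bar z\in S_0$ lies in every $S_i$, $i\ge1$. If $\{z_k\}$ is bounded and $\operatorname{dist}(z_k,S_i)\to0$ for all $i\in J$, then $\operatorname{dist}(z_k,S_J)\to0$.*

*Proof* If $0\in J$, first replace $z_k$ by $P_{S_0}z_k$. Choose $\delta_k\to0$ with $\delta_k\geq\operatorname{dist}(z_k,S_i)$ for all $i\in J$. By convexity, $(rz_k+\delta_k\bar z)/(r+\delta_k)\in S_J$. □

## 3 Main results

Until Theorem 3.5, the set $\mathcal I$ is finite. To avoid projecting onto $\ker G$, fix $\lambda>0$ with $\lambda\|G\|^2<2$ and use the following form of (1.2), in which $i=i(n)$:

$$w_{n+1}=\begin{cases}w_n-\lambda G^*Gw_n,&i=0,\\ P_{S_i}(w_n+q_{n,i}),&i\ge1,\end{cases}\qquad q_{n+1,i}=q_{n,i}+w_n-w_{n+1}. \tag{3.1}$$

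The target is $P_\Omega w_0$, which is the minimum norm solution when $w_0=0$.

The classical algorithm occurs here in two ways. If $G=0$, steps with index $0$ do nothing. If $\lambda G^*G$ is the orthogonal projection onto $S_0^\perp$, then (3.1) is exactly (1.2) for $S_0,S_1,\dots$, because $q_{n,0}\perp S_0$.

For $i\ge1$, let $b_{n,i}$ be the output of the last step with index $i$ among steps $0,\dots,n-1$. Before the first such step, let it be any fixed point of $S_i$. By induction,

$$w_n+\sum_{i\in\mathcal I}q_{n,i}=w_0,\qquad q_{n,0}\perp S_0,\qquad q_{n,i}\in N_{S_i}(b_{n,i})\quad(i\ge1). \tag{3.2}$$

For $J\subseteq\mathcal I$ and $z\in S_J$, define

$$\Phi_n(J,z)=\tfrac12\|w_n-z\|^2+\sum_{i\in J\setminus\{0\}}\langle q_{n,i},b_{n,i}-z\rangle .$$

Every term is nonnegative. The next statement is the usual dual descent property [6, 7], written for subfamilies.

**Proposition 3.1** *If $i(n)\in J$ and $z\in S_J$, then $\Phi_{n+1}(J,z)\le\Phi_n(J,z)$. The sequence $\{w_n\}$ is bounded and $w_{n+1}-w_n\to0$. If $G$ has closed range, then $\operatorname{dist}(w_n,S_{i(n)})\to0$.*

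*Proof* If $i=i(n)\ge1$, expansion gives

$$\Phi_{n+1}-\Phi_n=-\tfrac12\|w_{n+1}-w_n\|^2+\langle q_{n,i},w_{n+1}-b_{n,i}\rangle\le-\tfrac12\|w_{n+1}-w_n\|^2 .$$

If $i(n)=0$, then $Gz=0$ gives

$$\Phi_{n+1}-\Phi_n\le-\lambda\bigl(1-\tfrac12\lambda\|G\|^2\bigr)\|Gw_n\|^2 .$$

Sum these inequalities for $J=\mathcal I$ and $z\in\Omega$. For the last assertion, note that closed range gives $\operatorname{dist}(w,S_0)\le c\|Gw\|$ for some constant $c$. □

**Theorem 3.2** *Let $E$ be a Euclidean space, possibly $\{0\}$. Let $H=\mathbb R^3\oplus E$, let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and put $Gz=(z_1,z_2)$ and $\lambda=1$. Suppose that $t_k\in E$, $k\ge20$, satisfy*

$$\|t_k\|\le10^{-2},\qquad\sum_{k\ge20}\|t_{k+1}-t_k\|^2\le10^{-2}.$$

*Then there are closed convex sets $S_1\subseteq S_2$, a point $w_0$ and an order on $\{0,1,2\}$ such that $P_\Omega w_0=e_3$, whereas the sequence (3.1) has exactly the same cluster points as $\{t_k\}$. In particular, for $E=\{0\}$ we have $w_n\to0\ne P_\Omega w_0$.*

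The set $S_1$ will have vertices $v_k$ whose first three coordinates tend to zero. The redundant set $S_2$ repeatedly acquires a correction from $S_0$ and passes it to $S_1$. This sends the correction of $S_1$ to infinity while the dual objective hardly decreases. Escape to infinity at a nonoptimal level is also known for steepest descent with exact line search [18].

*Proof* **Step 1: the sets.** All indices $j,k$ in this proof are at least $20$. Put

$$\varepsilon_k=2^{-k},\qquad\theta_k=2^{-k^2},\qquad u_k=\varepsilon_k^2(e_2-\theta_ke_1),\qquad v_k=u_k-\varepsilon_ke_3+t_k,$$

$$g_k=e_1+(1-3\varepsilon_k)\theta_ke_2,\qquad a_k=g_k-\varepsilon_k\theta_ke_3,$$

$$\psi_k(z)=\langle g_k,z\rangle-\varepsilon_k\theta_k\bigl(z_3+\varepsilon_k-2\varepsilon_k^2\bigr).$$

The affine function $\psi_k$ has gradient $a_k$, and $1\le\|a_k\|^2\le2$. Let $\Pi_k=\{\psi_k\le0\}$ and

$$S_1=\overline{\operatorname{conv}}\{e_3,v_{20},v_{21},\dots\},\qquad S_2=\bigcap_k\Pi_k,\qquad w_0=4\varepsilon_{20}^{-2}e_2+e_3 .$$

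Consider the regions

$$R_j=\bigl\{z:\ z_1\le-\tfrac12\varepsilon_j^3\theta_j,\ \ z_2\le\tfrac54\varepsilon_j^2,\ \ z_3\ge-\varepsilon_j-\varepsilon_j^2\bigr\}.$$

If $z\in R_j$ and $k<j$, then $\varepsilon_j\le\varepsilon_k/2$, so

$$\psi_k(z)\le\theta_k\varepsilon_k^2\bigl(\tfrac5{16}-\tfrac12+\tfrac94\varepsilon_k\bigr)<0 .$$

If $z\in R_j$ and $k>j$, then $\theta_k\le\frac12\varepsilon_j^2\theta_j$, so

$$\psi_k(z)\le-\tfrac12\varepsilon_j^3\theta_j+\tfrac94\varepsilon_j^2\theta_k<0 .$$

Thus $R_k\cap\Pi_k\subseteq S_2$, and Lemma 2.2(a) yields

$$P_{\Pi_k}z\in R_k\quad\Longrightarrow\quad P_{S_2}z=P_{\Pi_k}z. \tag{3.3}$$

We have $v_k\in R_k$, $\psi_k(v_k)=-\varepsilon_k^3\theta_k$ and $\psi_k(e_3)<0$. Hence $S_1\subseteq S_2$ and $e_3\in\Omega$. Since $P_{S_0}w_0=e_3$, also $P_\Omega w_0=e_3$.

**Step 2: projections onto $S_1$.** For $p\in\mathbb R^3$, define

$$\ell_j(p)=\langle p,u_j\rangle=\varepsilon_j^2(p_2-\theta_jp_1),\qquad\mu_j(p)=\langle p,v_j\rangle-\tfrac12\|v_j\|^2,$$

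$$D_k(p)=\mu_k(p)-\mu_{k+1}(p),\qquad\kappa_k=\tfrac12\|v_k-v_{k+1}\|^2 .$$

The last two are the quantities of Lemma 2.2(b) for $[v_k,v_{k+1}]$. Let $w$ be the projection of $p$ onto this segment. Since $\|v_j\|\le0.011$, for $1\le p_3\le1.1$ and every $j$ we have

$$|\mu_j(p)-\ell_j(p)|\le10^{-3},\qquad|\langle p-w,v_j\rangle-\ell_j(p)|\le10^{-3}. \tag{3.4}$$

*Claim.* Suppose that $p_1\ge0$, $1\le p_3\le1.1$ and $\ell_k(p)\ge2$. Then $\ell_{k+1}(p)>0$, and

$$\langle p-w,v-w\rangle\le0 \tag{3.5}$$

holds for $v=e_3$ and for $v=v_j$, $j\ge k$. If also $\ell_{k+1}(p)\ge\frac12\ell_k(p)$, then $P_{S_1}p=w$.

To prove this, let $\Lambda=\max\{\ell_k(p),\ell_{k+1}(p)\}\ge2$. Inequality (3.5) holds for $v_k$ and $v_{k+1}$, so $\langle p-w,w\rangle\ge\Lambda-10^{-3}$. As $\langle p-w,e_3\rangle\le1.2$, it also holds for $e_3$.

Next, $p_2>\theta_kp_1\ge2\theta_{k+1}p_1$, so $\ell_{k+1}(p)\ge\frac12\varepsilon_{k+1}^2p_2>0$. For $j\ge k+2$ this gives $\ell_j(p)\le\frac14\varepsilon_{k+1}^2p_2\le\Lambda/2$, and (3.5) follows from (3.4).

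Under the additional hypothesis, $p_2\ge2(p_2-\theta_kp_1)$. For $j<k$ we then have $p_2\le2\theta_kp_1\le\theta_jp_1$, and hence $\ell_j(p)\le0$. So (3.5) holds for every generator of $S_1$, which proves the claim.

**Step 3: the induction.** We drop the time index, write $w,q_0,q_1,q_2$ for the current state, and set $p=w_0-q_0$. By (3.2), the three kinds of step act as follows.

- Index $0$ subtracts $P_{S_0^\perp}w$ from both $w$ and $p$.
- Index $1$ replaces $w$ by $P_{S_1}(p-q_2)$ and changes neither $p$ nor $q_2$.
- Index $2$ replaces $w$ by $P_{S_2}(w+q_2)$ and changes neither $p$ nor $w+q_2$.

In particular, $p\in\mathbb R^3$ and $p_3=1$ at all times.

Put $\rho_k=202\varepsilon_k+2\kappa_k$. Since $2\kappa_k\le\varepsilon_k+\|t_{k+1}-t_k\|^2$, we have $\sum_k\rho_k<0.02$. We construct the order in finite stages, so that stage $k$ begins with

$$w=P_{S_1}p=v_k,\qquad q_2=0,\qquad p_1\ge0, \tag{3.6}$$

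$$3.99-\sum_{j<k}\rho_j\le\mu_k(p)\le4. \tag{3.7}$$

Initially $\ell_{20}(w_0)=4$ and $\ell_{21}(w_0)=1$. By (3.4), Lemma 2.2(b) and the claim, one step with index $1$ gives (3.6) and (3.7) for $k=20$.

Now fix $k$ and omit it from $\varepsilon_k,\theta_k,g_k,a_k,D_k,\kappa_k$. By (3.6), $D(p)\ge\kappa$. Begin the stage with one step of index $2$, which changes nothing.

**Step 4: one transfer.** Suppose that (3.6) holds, $\mu_k(p)\ge3$ and $D(p)>\kappa+\varepsilon$. Denote the present value of $p$ by $\bar p$. We describe a finite block of steps, called a *transfer*.

Apply index $0$. The state is then the case $\tau=0$ of

$$w=(-\varepsilon+\varepsilon\theta\tau)e_3+t_k,\qquad q_2=\tau a,\qquad p=\bar p-u_k+\tau g. \tag{3.8}$$

Suppose that (3.8) holds with $0\le\theta\tau<\varepsilon$. Then

$$\delta:=\frac{\psi_k(w)}{\|a\|^2}=\frac{\varepsilon^2\theta(2\varepsilon-\theta\tau)}{\|a\|^2}\in\bigl[\tfrac12\varepsilon^3\theta,\ 2\varepsilon^3\theta\bigr],$$

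and $P_{\Pi_k}(w+\tau a)=w-\delta a\in R_k$. By (3.3), the pair of indices $2,0$ reproduces (3.8) with $\tau+\delta$ in place of $\tau$. Repeat this pair until $\theta\tau\ge\varepsilon$. The final value $\tau^*$ satisfies

$$\varepsilon\le\theta\tau^*\le2\varepsilon. \tag{3.9}$$

For $0\le\tau\le\tau^*$, put

$$p(\tau)=\bar p-u_k+\tau^*g-\tau a=\bar p-u_k+(\tau^*-\tau)g+\varepsilon\theta\tau e_3 .$$

We show that

$$P_{S_1}p(\tau)=v_k\qquad(0\le\tau\le\tau^*). \tag{3.10}$$

Direct calculation gives

$$\begin{aligned}&\langle g,v_k\rangle=-3\varepsilon^3\theta,&&\tfrac15\varepsilon^2\theta\le\langle g,v_{k+1}\rangle\le\tfrac14\varepsilon^2\theta,\\&0<\langle u_k,v_k\rangle\le2\varepsilon^4,&&0<\langle u_k,v_{k+1}\rangle\le\varepsilon^4.\end{aligned} \tag{3.11}$$

By (3.9) and (3.11), the values of $\mu_k$ and $D$ at $p(\tau)$ differ from their values at $\bar p$ by less than $\varepsilon$. Hence $p(\tau)$ projects to $v_k$ on $[v_k,v_{k+1}]$, and $\ell_k(p(\tau))\ge2$. Its first coordinate is nonnegative and its third lies in $[1,1+2\varepsilon^2]$. The claim therefore gives the projection inequality for $e_3$ and for all $v_j$ with $j\ge k$.

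For $j<k$, (3.6) gives $\langle\bar p-v_k,v_j-v_k\rangle\le0$. Moreover,

$$\langle-u_k,v_j-v_k\rangle<0,\qquad\langle g,v_j-v_k\rangle\le-\varepsilon_j^2\theta+3\varepsilon^3\theta<0,\qquad\langle e_3,v_j-v_k\rangle<0 .$$

So the inequality persists when $\bar p$ is replaced by $p(\tau)$. This proves (3.10).

Now repeat the pair of indices $1,2$. When $q_2=\tau a$, index $1$ outputs $v_k$ by (3.10). With $\delta_0=\varepsilon^3\theta/\|a\|^2$, we have

$$P_{\Pi_k}(v_k+\tau a)=v_k+\min\{\tau,\delta_0\}\,a\in R_k .$$

By (3.3), index $2$ therefore replaces $\tau$ by $\max\{\tau-\delta_0,0\}$. After finitely many pairs $q_2=0$. One more step with index $1$ restores (3.6), now with $p=p(0)$, and ends the transfer.

By (3.9) and (3.11), a transfer lowers $\mu_k(p)$, by at most $8\varepsilon^4$, and raises $\mu_{k+1}(p)$ by at least $\varepsilon^3/6$. It leaves $D(p)>\kappa$.

**Step 5: moving to the next vertex.** Perform transfers as long as $D(p)>\kappa+\varepsilon$. At the start of the stage, $\mu_{k+1}(p)\ge-10^{-3}$ by the claim and (3.4). After $N$ transfers,

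$$-10^{-3}+N\varepsilon^3/6\le\mu_{k+1}(p)\le\mu_k(p)\le4 .$$

Thus $N\le25\varepsilon^{-3}$, and $\mu_k(p)$ has fallen by at most $200\varepsilon$. By induction on $N$, the requirement $\mu_k(p)\ge3$ holds before every transfer. The transfers therefore stop, with $\kappa\le D(p)\le\kappa+\varepsilon$.

Next repeat the pair of indices $0,1$ until $D(p)\le-\kappa$. Throughout, $q_2=0$. If $w\in[v_k,v_{k+1}]$, index $0$ replaces $p$ by $p-u$ for some $u\in[u_k,u_{k+1}]$. This preserves $p_1\ge0$, and

$$\varepsilon^4/16\le\langle u,u_{k+1}\rangle,\qquad4\langle u,u_{k+1}\rangle\le\langle u,u_k\rangle\le2\varepsilon^4 .$$

So $\mu_{k+1}(p)$ decreases by at least $\varepsilon^4/16$, while $D(p)$ decreases by at least three times as much as $\mu_{k+1}(p)$ and by at most $2\varepsilon^4$. Up to and including the last pair, it follows that $|D(p)|\le\kappa+\varepsilon$ and that the total decrease of $\mu_{k+1}(p)$ is at most $\kappa+\varepsilon$.

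By (3.4) and (3.7), we then have $\ell_k(p)\ge2$ and $\ell_{k+1}(p)\ge\frac12\ell_k(p)$. The claim shows that index $1$ again outputs the projection of $p$ onto $[v_k,v_{k+1}]$, which justifies the argument inductively. After finitely many pairs $D(p)\le-\kappa$, and so $w=P_{S_1}p=v_{k+1}$.

The final value of $\mu_{k+1}(p)$ is at most $4$. It falls short of the initial value of $\mu_k(p)$ by at most $200\varepsilon+2(\kappa+\varepsilon)=\rho_k$. Hence (3.6) and (3.7) hold for $k+1$.

**Step 6: conclusion.** Each stage is finite and uses all three indices, so we have defined an order. Every iterate of stage $k$ has its first three coordinates of size $O(\varepsilon_k)$ and its $E$-component in $[t_k,t_{k+1}]$. Each $v_k$ is an iterate, and $t_{k+1}-t_k\to0$. The assertion about cluster points follows. □

In this example $w_0-P_\Omega w_0\in S_0^\perp$. Thus even the existence of Lagrange multipliers does not ensure convergence to the nearest point. The following conditions do.

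**Theorem 3.3** *Let $\mathcal I$ be finite, and assume one of the following.*

(a) *$H$ is finite-dimensional and, for each $i\ge1$, either $S_i$ has property* (N) *or the relative interior of $S_i$ meets $\Omega$.*

(b) *$G$ has closed range, and some point of $\ker G$ is interior to every $S_i$, $i\ge1$.*

*Then, for every $w_0$ and every order, the sequence (3.1) converges strongly to $P_\Omega w_0$.*

*Proof* We first show that, for $i\ge1$ and $z\in S_i$,

$$b_{n_k,i}\to x\quad\Longrightarrow\quad\limsup_k\,\langle q_{n_k,i},z-x\rangle\le0. \tag{3.12}$$

This is immediate under (N). Otherwise choose $\bar z\in\Omega$ in the relative interior of $S_i$ (the interior in case (b)). Let $Y$ be the subspace parallel to the affine hull of $S_i$. For some $r>0$,

$$r\|P_Yq_{n,i}\|\le\langle q_{n,i},b_{n,i}-\bar z\rangle\le\Phi_0(\mathcal I,\bar z). \tag{3.13}$$

Hence $\langle q_{n_k,i},z-x\rangle\le\langle P_Yq_{n_k,i},b_{n_k,i}-x\rangle\to0$, which proves (3.12).

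It now suffices to show that $\{w_n\}$ is a Cauchy sequence. Indeed, its limit $x$ lies in $\Omega$ by Proposition 3.1, and $b_{n,i}\to x$ for all $i\geq1$. By (3.2) and (3.12), every $z\in\Omega$ satisfies

$$\langle w_0-x,z-x\rangle=\lim_n\sum_{i\ge1}\langle q_{n,i},z-x\rangle\le0,$$

so $x=P_\Omega w_0$. In both cases we argue through subfamilies, an approach used for products of projections in [4].

*Case (a).* Call $J\subseteq\mathcal I$ *mobile* if there are times $\alpha_k<\beta_k$, with $\alpha_k\to\infty$, such that

$$i(n)\in J\ \ (\alpha_k\le n<\beta_k),\qquad\inf_k\|w_{\beta_k}-w_{\alpha_k}\|>0 .$$

If $\{w_n\}$ is not Cauchy, then $\mathcal I$ is mobile. Take a minimal mobile set $J$ and corresponding times. We may assume that $w_{\alpha_k}\to x$ and $w_{\beta_k}\to x'\ne x$.

By minimality, all indices of $J$ occur in $[\alpha_k,\beta_k)$ for large $k$. Let $[\alpha_k,\gamma_k)$ be the shortest initial part containing them all. Without its last step, this part uses a proper subset of $J$. There are finitely many such subsets, none is mobile, and $w_{n+1}-w_n\to0$. Hence the diameter of $\{w_n:\alpha_k\le n\le\gamma_k\}$ tends to zero. It follows that $x\in S_J$ and $b_{\gamma_k,i}\to x$ for $i\in J\setminus\{0\}$. The same argument for the shortest final part gives $x'\in S_J$ and $b_{\beta_k,i}\to x'$.

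Corrections with indices outside $J$ do not change on these intervals, so

$$w_{\beta_k}-w_{\gamma_k}=\sum_{i\in J}\bigl(q_{\gamma_k,i}-q_{\beta_k,i}\bigr).$$

Take the inner product with $x'-x$. The term with $i=0$, if present, vanishes. By (3.12),

$$\|x'-x\|^2=\lim_k\sum_{i\in J\setminus\{0\}}\bigl(\langle q_{\gamma_k,i},x'-x\rangle+\langle q_{\beta_k,i},x-x'\rangle\bigr)\le0,$$

a contradiction.

*Case (b).* By (3.13) with $Y=H$, the corrections $q_{n,i}$, $i\ge1$, are bounded. Call $J$ *settled* if $\Phi_{n_k}(J,z_k)\to0$ for some $n_k\to\infty$ and $z_k\in S_J$. The empty set is settled. Take a maximal settled set $J$, and suppose that $J\ne\mathcal I$.

By Proposition 3.1 we may advance each $n_k$ to the first time at which the index lies outside $J$. Along a subsequence this index is a fixed $j$. Since $w_{n_k}-z_k\to0$, we have $\operatorname{dist}(z_k,S_j)\to0$. Lemma 2.4 gives $z_k'\in S_{J\cup\{j\}}$ with $z_k'-z_k\to0$.

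Step $n_k$ does not change $q_{n,i}$ or $b_{n,i}$ for $i\in J\setminus\{0\}$. Also $w_{n_k+1}-z_k'\to0$, and $b_{n_k+1,j}=w_{n_k+1}$ if $j\ge1$. Boundedness of the corrections now yields $\Phi_{n_k+1}(J\cup\{j\},z_k')\to0$, contrary to maximality.

Thus $\mathcal I$ is settled, and

$$\sup_{n\ge n_k}\tfrac12\|w_n-z_k\|^2\le\Phi_{n_k}(\mathcal I,z_k)\to0 .$$

So $\{w_n\}$ is a Cauchy sequence. □

Closed subspaces have property (N), so [10, 11] show that (a) does not extend to infinite dimensions.

**Corollary 3.4** *Let $m,d\ge1$. Dykstra's algorithm (1.2) converges to the nearest common point for every family of $m$ closed convex subsets of $\mathbb R^d$ with nonempty intersection, every starting point and every order if and only if*

$$\min\{m,d\}\le2 .$$

*Moreover, each of the following occurs for some intersecting compact convex sets, starting point and order:*

(i) *with three sets in $\mathbb R^3$, the iterates converge to a common point that is not the nearest one;*

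(ii) *with three sets in $\mathbb R^4$, the iterates do not converge;*

(iii) *with four sets in $\mathbb R^4$, the iterates have a cluster point outside the intersection.*

*Proof* For $d\le2$, apply Lemma 2.3(c) and Theorem 3.3(a) with $G=0$. Repeating an index immediately changes nothing in (1.2), so the case $m\le2$ reduces to Lemma 2.1.

In Theorem 3.2, iteration (3.1) is (1.2) for $S_0,S_1,S_2$. Taking $E=\mathbb R^{d-3}$ and $t_k=0$ gives (i) and a counterexample for each $d\ge3$. For $m>3$, add copies of the whole space.

For (ii), take $E=\mathbb R$ and $t_k=10^{-2}\sin(\ln k)$. For (iii), add the half-space $\{z_4\le0\}$ and use it once at the start of each stage $k$ with $t_k\le0$. These steps change nothing. The intersection still contains $e_3$, but it excludes the cluster point $(0,0,0,10^{-2})$.

Finally, intersect all sets with a closed ball containing $e_3$ and all the iterates. By Lemma 2.2(a), the iterates and the nearest common point are unchanged. □

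We return to the full problem (1.1), with $\mathcal I$ finite or countable, and consider outer approximation. A *memory rule* is a prescribed sequence of sets $M_n$ such that

$$n\in M_n\subseteq\{0,\dots,n\},\qquad M_{n+1}\subseteq M_n\cup\{n+1\}.$$

Let $M_\infty=\{j:j\in M_n\text{ for all }n\ge j\}$ be the set of steps that are never forgotten. Start from $w_0=0$ and, with $i=i(n)$, put

$$V_n=\begin{cases}\{z:\langle Gw_n,Gz\rangle\le0\},&i=0,\\ \{z:\langle w_n-P_{S_i}w_n,\ z-P_{S_i}w_n\rangle\le0\},&i\ge1,\end{cases}\qquad W_n=\{z:\langle w_n,z-w_n\rangle\ge0\},$$

$$w_{n+1}=\operatorname{argmin}\Bigl\{\|z\|:z\in\bigcap_{j\in M_n}(V_j\cap W_j)\Bigr\}. \tag{3.14}$$

The rule $M_n=\{n\}$ gives Haugazeau's method [13]. The rule $M_n=\{0,\dots,n\}$ gives a shrinking projection method.

**Theorem 3.5** *For a memory rule $\{M_n\}$, the following are equivalent.*

(i) *For every consistent GSEP and every order, the sequence (3.14) converges strongly to the minimum norm solution.*

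(ii) *$M_\infty$ is infinite.*

*If $M_\infty$ is finite, convergence fails, for some order, already for $G=0$ and countably many half-planes in $\mathbb R^2$ whose intersection has nonempty interior.*

*Proof* Assume (ii), and let $w^*=P_\Omega0$. By induction, $\Omega\subseteq V_n\cap W_n$ for all $n$. Thus (3.14) is well defined and $\|w_n\|\le\|w^*\|$. Since $w_{n+1}\in W_j$ for $j\in M_n$,

$$\|w_{n+1}-w_j\|^2\le\|w_{n+1}\|^2-\|w_j\|^2\qquad(j\in M_n).$$

Taking $j=n$ shows that $\|w_n\|$ increases to a limit. Taking large $j\in M_\infty$ then shows that $\{w_n\}$ is a Cauchy sequence.

From $w_{n+1}\in V_n$ we get $\operatorname{dist}(w_n,S_{i(n)})\le\|w_{n+1}-w_n\|$ when $i(n)\ge1$, and $\|Gw_n\|\le\|G\|\,\|w_{n+1}-w_n\|$ when $i(n)=0$. Every index recurs, so the limit lies in $\Omega$. Its norm is at most $\|w^*\|$, so it equals $w^*$.

Now let $M_\infty$ be finite, and take $H=\mathbb R^2$, $G=0$. For $l\ge1$ put

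$$\varphi_l=\tfrac12\sin(\ln l),\qquad r_1=1,\qquad r_{l+1}=\frac{(1+l^{-2})\,r_l}{\cos(\varphi_{l+1}-\varphi_l)},$$

$$c_l=r_l(\cos\varphi_l,\sin\varphi_l),\qquad S_l=\{z:\langle c_l,z-c_l\rangle\ge0\}.$$

As $|\varphi_{l+1}-\varphi_l|\le1/(2l)$, the radii increase strictly to a finite limit $r$. The point $(2r,0)$ is interior to $\bigcap_lS_l$. Also $c_{l+1}\in S_l$ and $c_l\notin S_{l+1}$.

If $w_n\in S_{i(n)}$, then $V_n=H$ and $w_{n+1}=w_n$. In particular, index $0$ never moves the iterate. Use index $0$ until all times in $M_\infty$ have passed. The permanent sets $V_j,W_j$ are then all equal to $H$. Next use index $1$, which gives the iterate $c_1$.

On arrival at $c_l$, use once each index $j\le l$ for which $c_l\in S_j$. Then use index $0$, at least once, until all nontrivial half-planes created before the arrival have been discarded. The only nontrivial retained half-plane is now $S_l$. Index $l+1$ therefore produces the minimum norm point of $S_l\cap S_{l+1}$, which is $c_{l+1}$.

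Every $\varphi_j$ is a cluster point of $\{\varphi_l\}$, and $r>r_j$. Hence $c_l\in S_j$ for infinitely many $l$, so every index is used infinitely often. The iterates contain the nonconvergent sequence $\{c_l\}$. □

In particular, take $M_n=\{n\}\cup(M\cap\{0,\dots,n\})$, where $M$ is any infinite set of nonnegative integers, however sparse. Then (3.14) converges strongly to the minimum norm solution of every consistent problem (1.1) for every order. It needs no constraint qualification and no knowledge of $\|A\|$ or $\|B\|$.

## References

1. Chen, R, Wang, J, Zhang, H: General split equality problems in Hilbert spaces. Fixed Point Theory Appl. **2014**, 35 (2014)
2. Moudafi, A: A relaxed alternating CQ-algorithm for convex feasibility problems. Nonlinear Anal. **79**, 117-121 (2013)
3. Censor, Y, Nisenbaum, A: String-averaging methods for best approximation to common fixed point sets of operators: the finite and infinite cases. arXiv:2103.07891 (2021)
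4. Bauschke, HH: A norm convergence result on random products of relaxed projections in Hilbert space. Trans. Am. Math. Soc. **347**, 1365-1373 (1995)
5. Dykstra, RL: An algorithm for restricted least squares regression. J. Am. Stat. Assoc. **78**, 837-842 (1983)
6. Boyle, JP, Dykstra, RL: A method for finding projections onto the intersection of convex sets in Hilbert spaces. In: Advances in Order Restricted Statistical Inference. Lecture Notes in Statistics, vol. 37, pp. 28-47. Springer (1986)
7. Gaffke, N, Mathar, R: A cyclic projection algorithm via duality. Metrika **36**, 29-54 (1989)
8. Hundal, H, Deutsch, F: Two generalizations of Dykstra's cyclic projections algorithm. Math. Program. **77**, 335-355 (1997)
9. Pang, CHJ: Dykstra splitting and an approximate proximal point algorithm for minimizing the sum of convex functions. arXiv:1709.09499 (2017)
10. Paszkiewicz, A: The Amemiya-Ando conjecture falls. arXiv:1203.3354 (2012)
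11. Kopecká, E, Müller, V: A product of three projections. Stud. Math. **223**, 175-186 (2014)
12. Amemiya, I, Ando, T: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239-244 (1965)
13. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
14. Combettes, PL: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538-565 (2000)
15. Takahashi, W, Takeuchi, Y, Kubota, R: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276-286 (2008)
16. Uba, MO: A viscosity-Halpern hybrid scheme for countable families of equilibrium and variational inequality problems. arXiv:2606.03088 (2026)
17. Akemann, CA, Shell, GC, Weaver, N: Locally nonconical convexity. J. Convex Anal. **8** (2001)
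18. Todd, MJ: On convergence properties of algorithms for unconstrained minimization. IMA J. Numer. Anal. **9**, 435-441 (1989)
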